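\documentclass[11pt,a4paper]{article}
\usepackage[left=23mm,right=23mm,top=25mm,bottom=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,titlesec}
\usepackage[hidelinks]{hyperref}
\titleformat{\section}{\normalfont\large\bfseries}{\thesection.}{0.65em}{}
\titleformat{\subsection}{\normalfont\normalsize\bfseries}{\thesubsection.}{0.65em}{}
\begin{document}

\begin{center}
{\fontsize{18}{22}\selectfont\bfseries
A Two-Run Proof of the Capacity Theorem for a\\[2pt]
Binary Interference Channel with Port Selection\par}
\vspace{10pt}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We give a short proof of Meng's capacity theorem for the two-user binary
interference channel in which each receiver chooses between two ports and an
unknown equiprobable block state decides which port is free of interference.
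At any fixed joint error threshold below $1/2$, with error averaged over the
state, fixed-port, open-loop, and causal policies have sum capacities $1$,
$4/3$, and $2$. We obtain the three full regions at every threshold below $1$,
for average and maximal message error, with or without a limit of one port
switch. The open-loop converse runs the code once in each state, redrawing one
user's message and keeping the other's. Two output blocks then reveal three
independent messages, and a union bound completes the argument. Deleting one
run gives the fixed-port converse. Together with a standard concentration
inequality, the same reconstruction settles a case that Meng left open: under
independent erasures with retention probability $p$, and at thresholds below
$1/2$, the fixed-port and open-loop regions are exactly $p$ times the unerased
regions.
\end{abstract}

\section{Introduction}

A receiver that switches between observation modes can reduce interference even
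when the transmitters do not know the channel. Jafar~\cite{Jafar} and Wang, Gou,
and Jafar~\cite{WGJ} used staggered channel changes over three slots to reach
$4/3$ degrees of freedom, a value found earlier for a compound broadcast
channel~\cite{WSK}. Meng~\cite[Theorem~1]{Meng} recently gave exact capacity
regions for a binary interference channel with two ports per receiver and two
equiprobable block states. Below the error threshold $1/2$, the regions for
fixed ports, predetermined port sequences, and causal selection are all
different. This paper gives a simpler proof of that theorem.

The main step is the open-loop bound $2R_1+R_2\le2$. It must hold at every
error threshold below $1/2$, which a direct application of Fano's inequality
does not provide. The proof in~\cite{Meng}, the only earlier one known to us,
takes the set of message pairs decoded correctly in both states and divides it
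into rows. It injects each row into a product of two output sets, uses
disjointness of these sets across rows, and combines the row estimates by the
Cauchy--Schwarz inequality. Fixed ports are treated by a separate case analysis.

Our proof replaces these steps by one experiment. Run the code in both states
with the same message for user~2 but \emph{independent} messages for user~1.
Receiver~1 decodes its two messages. Each symbol of user~2 interferes in exactly
one run, so subtraction reveals that user's whole codeword. Three messages have
now been read from $2n$ bits, which is the required bound. With a fixed port,
all the interference falls in one run and the other can be dropped. The argument
also halves the error-dependent term in the finite-blocklength open-loop bound
of~\cite{Meng}.

The ingredients have precedents. Meng already uses the complementarity of the
two states, with one message pair common to both. Independent copies of a user
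that reuse the original code appear in the converses of Prabhakaran and
Viswanath~\cite{PV} and in the replication bounds of Yuan, Sun, and
Jafar~\cite{YSJ}. Decoding, subtracting, and rebuilding the other receiver's
output is the classical strong-interference argument~\cite{Sato}. Our
contribution is to combine these ideas so that the converse reduces to a union
bound and a count of output strings. The codes are Meng's, up to a relabeling of
message bits. We shorten their verification and choose segment lengths by one
formula that covers both the fixed-port and open-loop regions.

The complete proof is in Section~\ref{sec:main} and uses no outside result.
Section~\ref{sec:erasure} is an application and is not needed for that proof. It
determines the fixed-port and open-loop regions with independent erasures, at
thresholds below $1/2$, where~\cite{Meng} has only bounds.

\section{Port Channel and Policy Classes}

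We use the model of~\cite{Meng}. The messages $M_1,M_2$ are independent and
uniform on sets of sizes $N_1,N_2$. Transmitter $i$ sends
$U_i=f_i(M_i)\in\mathbb F_2^n$ without feedback; $f_i$ is an arbitrary map. A
uniform bit $H$, independent of the messages and given to no terminal, is the
state of the whole block. Receiver $i$ selects ports $S_i\in\mathbb F_2^n$ and
observes
\begin{equation}
 Y_i=U_i\oplus(H\oplus S_i)\,U_j,\qquad j\ne i.
 \label{eq:channel}
\end{equation}
Operations are coordinatewise, and a bit is identified with the corresponding
constant vector. Thus port $H$ is clean and the other port gives $U_1\oplus U_2$.

A policy is \emph{causal} if each port choice depends only on that receiver's
earlier ports and outputs. It is \emph{open-loop} if $S_i$ is chosen before the
block, and \emph{fixed-port} if in addition $S_i$ is constant. Each receiver
decodes from its own record. Terminals may use common or private random seeds
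that are independent of the messages and the channel.

Let $\epsilon_n$ be the probability that at least one receiver decodes
incorrectly. The maximal joint error is the largest conditional probability of
this event given the message pair; it is still averaged over $H$ and the seeds.
The $\epsilon$-capacity region is the closure of the set of rate pairs
$R_i=\liminf n^{-1}\log_2N_i$ of code sequences whose error has upper limit at
most $\epsilon$.

Maximal error is at least average error, and some value of the seeds gives
average error at most $\epsilon_n$. Converses therefore need only treat
deterministic codes under average error. For such codes the outputs determine
the ports, so decoder $i$ is a function $g_i(Y_i)$.

\section{Capacity Regions of the Three Policy Classes}
\label{sec:main}

\noindent\textbf{Theorem 1 (Meng's capacity theorem).}
For $0\le\epsilon<1/2$, the fixed-port, open-loop, and causal
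$\epsilon$-capacity regions of~\eqref{eq:channel} are, respectively,
\begin{align*}
 \mathcal C_{\rm fix}&=\{(R_1,R_2)\ge0:R_1+R_2\le1\},\\
 \mathcal C_{\rm ol}&=\{(R_1,R_2)\ge0:2R_1+R_2\le2,\ R_1+2R_2\le2\},\\
 \mathcal C_{\rm act}&=[0,1]^2.
\end{align*}
For $1/2\le\epsilon<1$, each class has region $[0,1]^2$. Both statements hold
for average and for maximal joint error, whether or not each receiver is limited
to one port switch per block.

\medskip
The outer bounds below allow any number of switches. The codes use at most one
switch and meet the maximal error criterion. All versions of the theorem are
therefore proved together.

\subsection{Outer Bounds from Two Runs of One Code}

\noindent\textbf{Lemma 1 (Two-run bound).}
For $\{i,j\}=\{1,2\}$, every code of length $n$ satisfies
\begin{align}
 (1-\epsilon_n)\,N_i&\le2^n &&\text{under any causal policy},\label{eq:act}\\
 (1-2\epsilon_n)\,N_i^2N_j&\le2^{2n} &&\text{under an open-loop policy},\label{eq:ol}\\
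 (1-2\epsilon_n)\,N_1N_2&\le2^n &&\text{under a fixed-port policy}.\label{eq:fix}
\end{align}

\begin{proof}
A function of $b$ bits takes at most $2^b$ values, so it agrees with a variable
uniform on $N$ points with probability at most $2^b/N$. Applied to $g_i(Y_i)$
and $M_i$, this gives~\eqref{eq:act}.

For~\eqref{eq:ol}, take $i=1$ by symmetry. Let $h$ be either state, and let
$M_1'$ be a copy of $M_1$ independent of $(M_1,M_2)$, with codeword $U_1'$. Run
the code in state $h$ on $(M_1,M_2)$ and in state $1\oplus h$ on $(M_1',M_2)$.
The error probabilities of the two runs add up to $2\epsilon_n$, so both runs
succeed with probability at least $1-2\epsilon_n$. The ports are the same in
both runs, and receiver~1 observes
\[
 Y=U_1\oplus(h\oplus S_1)U_2,\qquad Y'=U_1'\oplus(1\oplus h\oplus S_1)U_2.
\]
Adding these equations eliminates the port sequence:
\begin{equation}
 U_2=Y\oplus Y'\oplus U_1\oplus U_1'.
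 \label{eq:key}
\end{equation}
When both runs succeed, we can therefore compute $M_1=g_1(Y)$ and
$M_1'=g_1(Y')$, re-encode them, find $U_2$ from~\eqref{eq:key}, and compute
$M_2=g_2\bigl(U_2\oplus(h\oplus S_2)U_1\bigr)$. A function of the $2n$ bits
$(Y,Y')$ thus agrees with the uniform triple $(M_1,M_1',M_2)$ with probability
at least $1-2\epsilon_n$. This proves~\eqref{eq:ol}.

If $S_1$ is constant, choose $h=1\oplus S_1$, so that $U_2=Y\oplus U_1$. The
same steps then compute $(M_1,M_2)$ from $Y$ alone, which proves~\eqref{eq:fix}.
\end{proof}

Take logarithms and divide by $n$. If $\limsup\epsilon_n<1$,
then~\eqref{eq:act} gives $R_i\le1$ in all three classes. If
$\limsup\epsilon_n<1/2$, then~\eqref{eq:ol} and~\eqref{eq:fix} give the
inequalities defining $\mathcal C_{\rm ol}$ and $\mathcal C_{\rm fix}$.

\subsection{One Code for Fixed-Port and Open-Loop Policies}
\label{sec:code}

User~1 has message $(A,B,W_1)$ and user~2 has message $(C,D,W_2)$, where
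$A,B,C,D\in\mathbb F_2^L$ and $W_i\in\mathbb F_2^{L_i}$. The block is arranged
as follows; ``hold'' means that the receiver stays on its current port.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & Pilot & Phase 1 & Phase 2 & Phase 3 & User 1 only & User 2 only\\
Length & $1$ & $L$ & $L$ & $L$ & $L_1$ & $L_2$\\
\midrule
$U_1$ & $1$ & $A\oplus B$ & $B$ & $B$ & $W_1$ & $0$\\
$U_2$ & $1$ & $C$ & $C$ & $C\oplus D$ & $0$ & $W_2$\\
$S_1$ & $0$ & $0$ & $0$ & $1$ & hold & hold\\
$S_2$ & $1$ & $1$ & $0$ & $0$ & hold & hold\\
\bottomrule
\end{tabular}
\end{center}
The pilot output $1\oplus H\oplus S_{i,1}$ tells receiver $i$ the state.
Receiver~1 meets the same interference in phases 1 and 2, so these two outputs
add up to $A$. It uses different ports in phases 2 and 3, and reads $B$ in the
phase whose port is $H$. Receiver~2 obtains $D$ and $C$ in the same way, with
the phases in reverse order. Each $W_i$ arrives without interference. The code
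has zero error and at most one switch per receiver, and it has no switch if
$L=0$.

Given $(R_1,R_2)\in\mathcal C_{\rm ol}$, put
\begin{equation}
 \lambda=\max\{0,R_1+R_2-1\},\qquad
 L=\lfloor(n-1)\lambda\rfloor,\qquad
 L_i=\lfloor(n-1)(R_i-2\lambda)\rfloor.
 \label{eq:lengths}
\end{equation}
The lengths are nonnegative because $R_i-2\lambda$ equals either $R_i$ or
$2-R_i-2R_j$. They fit in the block because
$3L+L_1+L_2\le(n-1)(R_1+R_2-\lambda)\le n-1$; any remaining slots are idle. The
rates $(2L+L_i)/n$ tend to $R_i$, so $\mathcal C_{\rm ol}$ is achievable. On its
subset $\mathcal C_{\rm fix}$ we have $L=0$, and the ports are fixed.

\subsection{Causal Policies and Large Error Thresholds}

For $(R_1,R_2)\in[0,1]^2$, let user $i$ send the pilot followed by
$\lfloor(n-1)R_i\rfloor$ uncoded bits. Causal receivers move to port $H$ after
the pilot and read their messages without error. Receivers that stay on port~0
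read them correctly whenever $H=0$, so every message pair has error at most
$1/2$. The unit square is therefore achievable by causal policies at every
threshold, and by all three classes when $\epsilon\ge1/2$. This proves
Theorem~1.\hfill$\square$

\section{Finite Blocklength and Independent Erasures}
\label{sec:erasure}

\subsection{Sharpness of the Two-Run Bound}

Write $k_i=\log_2N_i$. For an open-loop code with $\epsilon_n<1/2$,
inequality~\eqref{eq:ol} reads
\begin{equation}
 2k_1+k_2\le2n+\log_2\frac1{1-2\epsilon_n}.
 \label{eq:finite}
\end{equation}
In~\cite[Lemma~1]{Meng} the last term has coefficient $2$. The coefficient $1$
cannot be lowered. Fix both receivers on port~0 and, after the pilot, send
$k_1=n-1$ and $k_2\le n-1$ uncoded bits, padded with zeros. Each receiver
outputs what it reads, except that receiver~2 outputs the zero message when
$H=1$. Decoding succeeds exactly when $H=0$ or $M_2=0$. Hence
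$1-2\epsilon_n=2^{-k_2}$, and the two sides of~\eqref{eq:finite} differ by two
bits however large $k_2$ is.

\subsection{Exact Regions with Erasures}

Suppose that each output symbol in~\eqref{eq:channel} is retained with
probability $p$ and otherwise replaced by $\bot$, independently of everything
else. Error probabilities now also average over the erasures. For vanishing
error, \cite{Meng} shows that open-loop policies achieve $p\,\mathcal C_{\rm ol}$
and satisfy $R_i\le p$ and $2R_i+pR_j\le2p$. Identity~\eqref{eq:key} holds
coordinate by coordinate, and this closes the gap.

\medskip\noindent
\textbf{Theorem 2 (Fixed-port and open-loop capacity with erasures).}
For $0<p\le1$ and $0\le\epsilon<1/2$, the fixed-port and open-loop
$\epsilon$-capacity regions are $p\,\mathcal C_{\rm fix}$ and
$p\,\mathcal C_{\rm ol}$. This holds for average and for maximal joint error,
with or without the one-switch limit.

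\medskip
We use the following inequality~\cite[Proposition~2.1.1]{Talagrand}. Let
$E\subseteq\{1,\ldots,n\}$ contain each index independently with probability
$p$. For every family $\mathcal F$ of subsets with $\Pr\{E\in\mathcal F\}>0$ and
every $r>0$, the Hamming distance from $E$ to $\mathcal F$ satisfies
\begin{equation}
 \Pr\{d(E,\mathcal F)\ge r\}\le\frac{e^{-r^2/n}}{\Pr\{E\in\mathcal F\}}.
 \label{eq:blow}
\end{equation}
Its use in a converse follows the blowing-up method of Ahlswede, G\'acs, and
K\"orner~\cite{AGK}.

\begin{proof}
Achievability is as in~\cite{Meng}. Fix $0<\rho<p$. A uniformly random binary
$\ell\times k$ matrix, restricted to $T$ retained rows, has rank below $k$ with
probability at most $2^{k-T}$. Since $T/\ell\to p$ in probability, there are
linear codes of length $\ell$ and dimension $k=\lfloor\rho\ell\rfloor$ in which
the retained coordinates determine every codeword with probability tending
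to~1. In Section~\ref{sec:code}, take $A,B,C,D$ from one such code of length $L$
and $W_i$ from one of length $L_i$. Repeat the pilot $\lceil\sqrt n\rceil$
times, and replace $n-1$ by $n-\lceil\sqrt n\rceil$ in~\eqref{eq:lengths}. By
linearity, the unerased output on each data segment is a codeword. With
probability tending to~1, uniformly in the messages, each receiver sees a pilot,
restores all erased data, and decodes as before. This achieves $\rho(R_1,R_2)$;
let $\rho\uparrow p$.

For the open-loop converse, choose $\eta>0$ with $1-2\epsilon_n\ge3\eta$ for all
large $n$, and consider the two runs of Lemma~1. Call a triple $(m_1,m_1',m_2)$
\emph{good} if each run succeeds with probability at least $\eta$ over the
erasures. In a run with average error $e$, the fraction of message pairs with
success probability below $\eta$ is at most $e+\eta$. The fraction of good
triples is therefore at least $1-2\epsilon_n-2\eta\ge\eta$.

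Let $Y,Y'$ and $Z=U_2\oplus(h\oplus S_2)U_1$ be the outputs before erasure, and
write $y|_E$ for the word $y$ with the coordinates outside $E$ erased. For a
good triple, each of the families
\[
 \{E:g_1(Y|_E)=m_1\},\qquad
 \{E:g_1(Y'|_E)=m_1'\},\qquad
 \{E:g_2(Z|_E)=m_2\}
\]
has probability at least $\eta$. Put $r=\lceil n^{2/3}\rceil$.
By~\eqref{eq:blow} and Chebyshev's inequality, a single random $E$ lies within
distance $r$ of all three families and satisfies $|E|\le pn+r$, except with
probability at most $3\eta^{-1}e^{-r^2/n}+n/(4r^2)$. For large $n$ this is below
$1/2$. By averaging, one fixed set $E$ has these properties for at least half of
the good triples.

For such a triple, each of $Y|_E$, $Y'|_E$, and $Z|_E$ is decoded correctly
after at most $r$ of its coordinates are overwritten with suitable symbols from
$\{0,1,\bot\}$. There are at most $(3n+1)^r$ lists of such changes. The words
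$Y|_E,Y'|_E$ and the three lists determine the triple. Indeed, the first two
lists give $m_1$ and $m_1'$; identity~\eqref{eq:key} gives $U_2$ on $E$, and
hence $Z|_E$; and the third list gives $m_2$. Consequently,
\[
 \tfrac12\eta\,N_1^2N_2\le2^{2(pn+r)}(3n+1)^{3r}=2^{2pn+o(n)}.
\]
Thus $2R_1+R_2\le2p$, and $R_1+2R_2\le2p$ by symmetry.

For fixed ports, choose $h=1\oplus S_1$, omit the second run, and use
$U_2=Y\oplus U_1$ in place of~\eqref{eq:key}. The same count, now with message
pairs and two lists, gives $\frac12\eta N_1N_2\le2^{pn+r}(3n+1)^{2r}$. Hence
$R_1+R_2\le p$.
\end{proof}

\section{Conclusion}

The weights in $2R_1+R_2\le2$ count the messages and output blocks of a single
experiment: two messages of user~1 and one of user~2 are recovered from two
blocks. The threshold $1/2$ comes from the union bound over the two equiprobable
states. A fixed port lets one block suffice, which gives $R_1+R_2\le1$. A causal
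receiver escapes the argument because it can use different ports in the two
runs. Under independent erasures the same reconstruction works on the retained
coordinates, so at thresholds below $1/2$ the fixed-port and open-loop regions
shrink by exactly the retention probability.

\end{document}
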